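# A Coupling Proof of Tsitsiklis's Lemma on the Multiarmed Bandit Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—For the discounted multiarmed bandit problem with bounded rewards and a retirement option, Tsitsiklis showed that the optimal reward in excess of the retirement reward is subadditive in the set of projects. We obtain this inequality by taking expectations in an identity that holds along each sample path. The proof uses no dynamic programming, induction, or indices. The optimality of a writeoff policy and the index rule are then deduced.**

## I. The Main Result

This note gives a short proof of the main result of Tsitsiklis [1], whose model and notation we adopt.

Projects $1,\dots,N$ have joint state $x=(x^1,\dots,x^N)$. A discount factor $\alpha\in(0,1)$ and a real number $M$ are given. At time $t=0,1,\dots$ one may retire, which pays $\alpha^tM$ and ends play, or work on one project $i$, which pays $\alpha^tR^i(x^i)$. Working on $i$ moves its state to $f^i(x^i,w^i)$ and leaves the other states fixed. Given the past, the law of the disturbance $w^i$ depends on $x^i$ alone. The functions $R^i$ are bounded, and as usual the state spaces are Borel and the data measurable. Policies may use the past and may randomize; it is standard that this does not affect the optimal reward [2].

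For a set $A$ of projects, let $V_A(x,M)$ be the supremum of the expected discounted reward when only retirement and the projects in $A$ are available. It increases with $A$, and $V_\emptyset=M$. We write $V$, $V^i$, and $U^i$ when $A$ consists of all projects, of project $i$ alone, and of all projects except $i$, respectively.

*Lemma 1:* If $A$ and $B$ are disjoint, then for all $x$ and $M$,

$$V_{A\cup B}(x,M)\le V_A(x,M)+V_B(x,M)-M. \tag{1}$$

In particular, $V\le V^i+U^i-M$.

*Proof:* Replace discounting by breakdowns. After each period of work, toss an independent coin: with probability $1-\alpha$ the project just used *breaks down*, and play ends without the retirement reward. The first $t$ tosses are survived with probability $\alpha^t$, so every policy has an expected total payoff equal to its expected discounted reward. The number of periods of work is at most geometric, so play ends almost surely and payoffs are integrable.

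Run any policy $\pi$ for $A\cup B$, and let $G$ be its payoff. Let $G_A$ be the sum of the rewards collected from $A$, *plus $M$ unless a project in $A$ breaks down*. Define $G_B$ likewise. If play ends by retirement, both $G_A$ and $G_B$ receive $M$. If it ends by a breakdown, exactly one of them does. In either case,

$$G=G_A+G_B-M. \tag{2}$$

Now $G_A$ is the payoff of the following policy for $A$ alone. Follow $\pi$, but whenever it calls for a project in $B$, merely simulate that step and its coin with private random numbers, using no time. Retire when $\pi$ retires or a simulated project breaks down. Each step depends only on the state of the project used, so the real and simulated steps together have the same law as the play of $\pi$. Hence $E[G_A]\le V_A$, and likewise $E[G_B]\le V_B$. Take expectations in (2), and then the supremum over $\pi$. ∎

The proof in [1] runs three successive approximation schemes, establishes monotonicity of the iterates, compares them by induction, and passes to the limit. It can be condensed into a check that the right side of (1) is a supersolution of Bellman's equation. Even that version needs the optimality equations and a comparison principle, whereas the argument above uses only the definition of $V_A$ as a supremum. Inequality (1) also follows from two stronger results: Weber's submodularity theorem [3], which rests on the index rule, and the Whittle integral bound of Brown and Smith [4].

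Reading a discount factor as a survival probability is classical; see Sonin [5] for its use with bandits. The principle that interruptions by other projects cannot improve on optimal stopping appears in [6] and [3]. The closest work in method is that of Cowan, Katehakis, and Ross [7]. They attribute the end of play to the project that halts, and treat halting by the others as a stopping time, in order to compare the reward ratios that define indices. Our contribution is the splitting (2), which turns these ideas into a direct proof of (1).

## II. An Optimal Writeoff Policy

The two applications in [1] can now be derived, and here we do use dynamic programming. Let $x'$ be the random joint state after one period of work on project $j$, and put

$$Q_A^j(x,M)=R^j(x^j)+\alpha E[V_A(x',M)].$$

We omit the subscript when $A$ contains all projects. Two standard facts hold for discounted problems with bounded rewards and finitely many actions [2], [8]. First,

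$$V_A=\max\Big\{M,\ \max_{j\in A}Q_A^j\Big\}. \tag{3}$$

Second, a policy is optimal if and only if, with probability one, every action it takes attains this maximum.

Let $S^i(M)=\{x^i:V^i(x^i,M)=M\}$. Following Whittle [9], call a policy a *writeoff policy* for these sets if it works only on projects with $x^i\notin S^i(M)$, and retires exactly when no such project remains.

*Corollary 1:* For every $M$, some writeoff policy for the sets $S^i(M)$ is optimal from every initial state.

*Proof:* At state $x$, let $A=\{i:x^i\notin S^i(M)\}$. By Lemma 1, the projects outside $A$ can be deleted one at a time without lowering the optimal reward, so $V=V_A$.

If $A$ is empty, then $V=M$, and retirement attains the maximum in (3). Otherwise $V_A\ge V^i>M$ for $i\in A$, so (3) gives a project $j\in A$ with

$$V=V_A=Q_A^j\le Q^j\le V.$$

Work on the first $j\in A$ with $Q^j=V$. The resulting writeoff policy always attains the maximum, and is therefore optimal. ∎

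## III. On the Index Rule

In the breakdown model, the expected payoff of a fixed policy is affine in $M$, and its slope is the probability of retiring. Thus $V_A$ is convex in $M$, with slopes in $[0,1]$. In particular, $V^i(x^i,M)-M$ is continuous, nonnegative, and nonincreasing in $M$. It is positive for $M<R^i(x^i)/(1-\alpha)$ and zero for $M\ge\sup|R^i|/(1-\alpha)$. The index

$$m^i=m^i(x^i)=\min\{m:V^i(x^i,m)=m\}$$

is therefore well defined, and $x^i\in S^i(M)$ exactly when $m^i\le M$.

The following theorem is due to Gittins and Jones; see [10]. For this step [1] refers to Whittle's argument [9], and we include a version for completeness. The product formula (5) and its use as a derivative in $M$ are Whittle's.

*Corollary 2:* Let $m^*=\max\{M,m^1,\dots,m^N\}$, evaluated at the current state. A policy is optimal if and only if, with probability one, it retires only when $M=m^*$ and works on a project $j$ only when $m^j=m^*$.

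*Proof:* The proof of Corollary 1 shows that $V=M$ exactly when all indices are at most $M$. This settles retirement. Fix $x$ and $j$, and let $D(M)=V(x,M)-Q^j(x,M)\ge0$. We must show that $D(M)=0$ if and only if $m^j=m^*$.

Suppose first that $M\ge m^j$, and put $q(M)=Q^j_{\{j\}}(x,M)$. Below $m^j$ we have $q=V^j$ by (3), so $q(m^j)=m^j$ by continuity. Since $q$ has slopes at most $\alpha$, it follows that $q(M)<M$ for $M>m^j$. Lemma 1 at $x$ gives $V=U^j$. Lemma 1 at $x'$ gives $Q^j\le q+\alpha(U^j-M)$, because $U^j$ does not depend on the state of $j$. Hence

$$D(M)\ge(1-\alpha)(U^j-M)+(M-q(M)). \tag{4}$$

Both terms are nonnegative, so $D(M)=0$ forces $M=m^j$ and $U^j=M$. The latter equality implies $m^i\le M$ for all $i\ne j$, and thus $m^j=m^*$. Conversely, if $m^j=m^*$, then $M=m^j$ and $V=M=q(M)\le Q^j$, so $D(M)=0$.

Now suppose that $M<m^j$. Here $m^j=m^*$ means that $m^j$ is the largest index, which by the first case is equivalent to $D(m^j)=0$. It therefore suffices to show that $D$ is constant on $(-\infty,m^j]$.

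Generate in advance, independently for each project, the states and coins it would produce if worked continually. A writeoff policy retires exactly when every project reaches its writeoff set without breaking down. Its probability of retiring is thus

$$p(x,M)=\prod_i E[\alpha^{\tau^i}], \tag{5}$$

where $\tau^i\ge0$ is the number of steps project $i$ needs to enter $S^i(M)$, and $\alpha^\infty=0$. Using the optimal policy of Corollary 1 with a different retirement reward $m$, we obtain, at every state,

$$V(x,m)\ge V(x,M)+(m-M)\,p(x,M). \tag{6}$$

Since $M<m^j$, we have $\tau^j\ge1$, and conditioning on the first step of project $j$ gives $p(x,M)=\alpha E[p(x',M)]$. Applying (6) at $x'$ then yields

$$Q^j(x,m)\ge Q^j(x,M)+(m-M)\,p(x,M). \tag{7}$$

By (6) and (7), the convex Lipschitz functions $V(x,\cdot)$ and $Q^j(x,\cdot)$ have a common subgradient at every $M<m^j$. Their derivatives therefore agree almost everywhere below $m^j$, and $D$ is constant on $(-\infty,m^j]$. ∎
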